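# On Coded Caching with Offline Users and Unrequested Files: Three Active Users under Linear Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hotplug coded caching, $K$ users fill their caches from a library of $N$ files, and only $K'$ of them, unknown at placement, later make a request. Ma and Tuninetti showed that, for small caches, coding across files is optimal if $N\le K'$, while coding within each file is optimal if $N\ge K'(K'+1)/2$. Between these two regimes, the placement must cope with unrequested files as well as with offline users. We ask whether coding across files still pays there. We answer this for $K'=3$ under linear placement, with no restriction on the delivery, by finding the exact memory-load tradeoff for every $N\ge2$ and every $K\ge3$. With four files it pays: a new scheme attains the corner point $(15/16,\,3/2)$. With five files it does not: no linear placement improves on the Maddah-Ali–Niesen tradeoff. For three active users and linear placement, the optimal load never depends on the number of offline users.

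## I. Introduction

In the coded caching model of Maddah-Ali and Niesen (MAN) [1], a server fills the users' caches before the demands are known and then serves all demands with one broadcast. The MAN placement, with the delivery of Yu, Maddah-Ali and Avestimehr (YMA), is optimal among uncoded placements [2], [3]. It is within a factor of about two of optimal in general [4].

Coding across files lowers the load when caches are small [5], [6], but exact results are scarce even for three users. Their optimal tradeoff is known for two files and for at least six files [4], [7]. For three files, Cao and Xu [8] found the optimal tradeoff among linear schemes by computer; see also [9]. For four and five files, the converse bounds of [4], [7] do not meet the MAN load.

Ma and Tuninetti [10] introduced the *hotplug* model, in which only $K'$ of the $K$ users are active at delivery. They observed that their optimal tradeoffs depend on $K'$ but not on $K$. Further schemes appear in [11], [12]. Tuninetti [13], [14] recently showed that several classical schemes tolerate offline users at no cost. These include YMA and all *row-wise* schemes, in which each cache depends only on the user's own row of each file. Whether offline users are always free is open. In particular, [13] leaves open whether the Cao–Xu point $(3/5,3/2)$ survives one offline user.

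Our question comes from the two schemes of [10]. The first codes within each file, and is optimal at small memory when $N\ge K'(K'+1)/2$. The second caches sums across files, and is optimal at small memory when $N\le K'$. In the window between them some file is always left unrequested, and the server does not know which one at placement. *Can cached sums be protected against unrequested files, as Maximum Distance Separable (MDS) codes protect them against offline users, and is this worth the memory?* The window is empty for $K'=2$ and equals $\{4,5\}$ for $K'=3$.

*Contributions.* We settle the case $K'=3$ under linear placement.

1. We give a scheme in which each cache holds a difference for every pair of files, in compressed form. For every $K$, it attains $(15/16,3/2)$ when $N=4$ and $(3/5,3/2)$ when $N=3$. The latter answers the question of [13].
2. We prove converse bounds for every linear placement, row-wise or not, and every delivery. Together with known bounds, they give the exact tradeoff for all $N\ge 2$. To our knowledge, the results for $N=4,5$ are new even without offline users.

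The converse starts from the capacity of three-user linear computation broadcast, due to Yao and Jafar [15]. That theorem was applied to caching in [16], which reports a three-user tradeoff under linear placement. We use no result of [16]. As far as we know, its tradeoff contains neither the Cao–Xu point nor our four-file point, in which case it can hold only for a subclass of the linear placements defined below.

*Paper Outline.* Section II gives the model and known results, and Section III the main results. Section IV works through four files, Section V compares loads, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation and Known Results

### A. Notation Convention

- $[n]:=\{1,\dots,n\}$, and bold symbols denote vectors.
- For subspaces $U$ and $V$, $\operatorname{rk}(U|V):=\dim(U+V)-\dim V$.

### B. Problem Formulation

A $(K,K',N)$ hotplug system has files $F_1,\dots,F_N$, each consisting of $B$ independent uniform symbols of $\mathbb F_q$.

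*Placement Phase.* User $k\in[K]$ stores a function $Z_k$ of the files, of at most $MB$ symbols. The placement is *linear* if every $Z_k$ is an $\mathbb F_q$-linear function of the $NB$ library symbols. No other structure is assumed.

*Delivery Phase.* A set $\mathcal I$ of $K'$ users becomes active, and user $k\in\mathcal I$ requests $F_{d_k}$. The set $\mathcal I$ and the demands are announced to everyone. The server broadcasts an arbitrary function $X$ of the files, of at most $RB$ symbols, such that $H(F_{d_k}|Z_k,X)=0$ for all $k\in\mathcal I$.

*Performance.* $R^\star_{\rm lin}(M)$ is the infimum, over $q$, $B$ and all schemes with linear placement, of the load $R$ for the worst active set and demands.

### C. Known Results for $K'=3$

For every $K\ge3$ and $N\ge2$, linear placement attains the three-user YMA points

$$(0,\min\{N,3\}),\qquad (N/3,\,1),\qquad (2N/3,\,1/3),\qquad (N,0).\tag{1}$$

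The second point is from the first scheme of [10], and the third is from [11]. The second scheme of [10] attains $(1/3,\,2N/3)$ for $N\le3$. For $N=3$, the scheme of [6] attains $(1/2,\,5/3)$, and it extends to every $K$ by [13, Theorem 2]. These schemes can be run over a common large field, so memory sharing among them keeps the placement linear.

## III. Main Results

### A. Achievability

**Theorem 1 (Achievability).** *Let $K\ge K'=3$, $N\ge3$ and $q\ge\max\{K,N\}$. A scheme with linear placement, linear delivery and $B=6N-8$ attains*

$$(M,R)=\left(\frac{(N-1)(2N-3)}{6N-8},\ \frac32\right).\tag{2}$$

The proof is in Appendix B. The scheme has three ingredients:

- MDS-coded rows handle offline users, as in [10].
- A cached difference for each pair of files handles unrequested files. Pairwise combinations are also cached in [6]. For $N\ge4$ we make them linearly dependent, and thus cheaper, through the symmetric polynomials of Blom's key distribution scheme [17].
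- One symbol of each file bypasses the MDS code and enters every cache.

### B. Optimality Guarantees

**Theorem 2 (Optimality under Linear Placement).** *For every $K\ge K'=3$ and $N\ge2$, $R^\star_{\rm lin}$ is the lower convex envelope of the points in (1) and the following additional points:*

1. *for $N=2$: $(1/3,\,4/3)$;*
2. *for $N=3$: $(1/3,\,2)$, $(1/2,\,5/3)$ and $(3/5,\,3/2)$;*
3. *for $N=4$: $(15/16,\,3/2)$;*
4. *for $N\ge5$: none.*

*In particular, $R^\star_{\rm lin}$ does not depend on $K$.*

The proof is in Appendix A. The new converse bounds are

$$8M+5R\ge15\quad\text{and}\quad 24M+19R\ge51\qquad(N=4),\tag{3}$$

$$6M+5R\ge15\qquad(N=5).\tag{4}$$

The cases $N=2$ and $N\ge6$ follow from earlier results and hold for all placements. For $N=K=3$, Item 2 is the tradeoff of [8], whose two computer-generated bounds we obtain by hand along the way.

## IV. Optimality for $K\ge K'=3$ and $N=4$

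This section illustrates the ideas on four files. Fix distinct $\alpha_1,\dots,\alpha_4\in\mathbb F_q$.

*Placement.* File $F_n$ has 16 symbols. One of them is the *common symbol* $\sigma_n$. The other 15 are MDS-coded into one row of 5 symbols per user.

The common symbol and the row of user $k$ are arranged as a vector $\mathbf p^k_n(\xi)$ of four polynomials of degree at most one. The four entries sum to zero, and the $n$-th entry has slope $\sigma_n$. User $k$ caches the six differences

$$\mathbf p^k_a(\alpha_b)-\mathbf p^k_b(\alpha_a),\qquad 1\le a<b\le4.$$

Stored separately, they would occupy 18 symbols. They span only 15 dimensions, so $M=15/16$.

*Delivery.* Let users $1,2,3$ request files $1,2,3$. Write $e^k_{a,n}$ for the $n$-th entry of $\mathbf p^k_a(\alpha_n)$. Users 1 and 2 are served by the following eight symbols.

| Sent | Size | User 1 learns | User 2 learns |
|---|---|---|---|
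| $\mathbf p^2_1(\alpha_2)$ | 3 | $\mathbf p^2_1(\alpha_2)$ | $\mathbf p^2_2(\alpha_1)$ |
| $\mathbf p^1_2(\alpha_1)$ | 3 | $\mathbf p^1_1(\alpha_2)$ | $\mathbf p^1_2(\alpha_1)$ |
| $e^1_{2,n}-e^2_{1,n}+(\alpha_1-\alpha_2)\sigma_n$, for $n=3,4$ | 2 | $e^1_{1,n}-e^2_{1,n}$ | $e^1_{2,n}-e^2_{2,n}$ |

The other two pairs of users are served in the same way. Each user gets 16 useful symbols out of the 24 sent, so $R=3/2$. The unrequested file $F_4$ takes part in the broadcast through $\sigma_4$.

*Converse.* Multicasts shared with user 2 can bring user 1 a certain subspace of its file, and multicasts shared with user 3 another. Compressing the cached differences further makes these subspaces overlap, which wastes multicast opportunities. Signals useful to all three users might make up for this loss. The main step, Lemma 3, rules this out: each dimension of such signals adds two dimensions to the overlap bound, up to dependencies among the caches that are themselves costly.

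## V. Numerical Evaluations

*Case $(K',N)=(3,4)$.* The last row below is the bound $\max\{3-5M/3,\ 7/3-M\}$ from [4, Theorem 2], which also covers nonlinear placements.

| $M$ | $1/2$ | $15/16$ | $1$ | $4/3$ |
|---|---|---|---|---|
| Baseline scheme of [10], $K=6$ | 2.250 | 1.702 | 1.633 | 1.267 |
| First scheme of [10], any $K$ | 2.250 | 1.594 | 1.500 | 1 |
| $R^\star_{\rm lin}$, any $K$ | 2.200 | 1.500 | 1.421 | 1 |
| Converse for all placements | 2.167 | 1.438 | 1.333 | 1 |

*Case $(K',N)=(3,5)$.* Theorem 1 gives $(14/11,\,3/2)$, while the first scheme of [10] has load $81/55\approx1.473$ at that memory size. Our scheme therefore loses narrowly, and (4) shows that no linear placement wins.

## VI. Conclusion

For three active users and linear placement, we found the exact hotplug tradeoff and showed that offline users cost nothing. Coding across files improves on the MAN tradeoff with four files, but not with five or more. We have not determined the optimal load under nonlinear placement for $N\in\{3,4,5\}$. The dependence on $K$ for nonlinear placements, or for $K'\ge4$, is also not settled here.

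## Appendix A. Proof of Theorem 2

Achievability follows from Section II-C, Theorem 1 and memory sharing. For the converse, fix any three users and regard them as a classical three-user system. We use two known results.

**Lemma 1 (Known bounds).** *Every three-user scheme with $N\ge2$ files satisfies:*

- *$R\ge1-M/N$, and $R\ge N(1-M)$ if $N\le3$* [1, Theorem 2];
- *$R\ge3-6M/N$ if $N\ge6$* [4, Theorem 2];
- *$R\ge5/3-2M/N$* [4, Theorem 4];
- *$6M+3R\ge8$ if $N=3$* [7].

**Lemma 2 ([15, Theorem 1]).** *Suppose user $k\in[3]$ knows a subspace $Z_k$ of linear forms in the data and wants a subspace $W_k$. Let $U_k=Z_k+W_k$. Any broadcast, linear or not, that lets all three users decode without error has at least $\sum_k\operatorname{rk}(W_k|Z_k)-\min\{\Sigma_1,\Sigma_2/2\}$ symbols, where*

$$\begin{aligned}
\Sigma_1&=\operatorname{rk}(U_1\cap U_2\,|\,Z_2)+\operatorname{rk}(U_3\cap(U_1+U_2)\,|\,Z_3),\\
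\Sigma_2&=\min_\ell\operatorname{rk}(U_1\cap U_2\cap U_3\,|\,Z_\ell)+\operatorname{rk}((U_1\cap U_2)+(U_1\cap U_3)\,|\,Z_1)\\
&\quad+\operatorname{rk}(U_2\cap(U_1+U_3)\,|\,Z_2)+\operatorname{rk}(U_3\cap(U_1+U_2)\,|\,Z_3).
\end{aligned}$$

### A. Averaged dimensions

Let $N\ge3$. Identify each file and each cache with the subspace of linear forms that it spans. The file subspaces are independent. Write $F_{ab}=F_a+F_b$, $Z_{12}=Z_1+Z_2$, and so on.

Label the three users $1,2,3$ in uniformly random order. Independently, let $(a,b,c)$ be a uniformly random ordered triple of distinct files. For subspaces that depend on these labels, put

$$\langle U\rangle:=\mathbb E[\dim U]/B,\qquad \langle U|V\rangle:=\langle U+V\rangle-\langle V\rangle .$$

These averages are unchanged when we permute $1,2,3$ or $a,b,c$ in an expression. This is what "by symmetry" means below; the placement itself need not be symmetric. Define

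$$\begin{aligned}
x&=\langle F_a\cap Z_1\rangle, & m&=\langle F_a\cap(Z_1+F_b)\rangle, & u&=\langle F_a\cap(Z_1+F_{bc})\rangle,\\
h&=\langle Z_1|F_{ab}\rangle, & y&=\langle F_a\cap(Z_{12}+F_b)\rangle, & w&=\langle F_a\cap(Z_{123}+F_{bc})\rangle .
\end{aligned}$$

The dependence among the caches is measured by

$$\begin{aligned}
\delta&=\langle (Z_1+F_a)\cap(Z_2+F_a)\,|\,F_a\rangle,\\
\gamma&=\langle (Z_1+F_{ab})\cap(Z_2+F_{ab})\,|\,F_{ab}\rangle,\\
\phi&=\langle (Z_{12}+F_{bc})\cap(Z_{13}+F_{bc})\,|\,Z_1+F_{bc}\rangle,\qquad \varepsilon=\delta+\phi\ge0 .
\end{aligned}$$

In information terms, $\delta$, $\gamma$ and $\phi$ are the normalized averages of $I(Z_1;Z_2|F_a)$, $I(Z_1;Z_2|F_a,F_b)$ and $I(Z_2;Z_3|Z_1,F_b,F_c)$. The dimension formula gives

$$\langle Z_1\rangle=x+m+h,\qquad \langle Z_{12}|F_b\rangle=2(m+h)-\delta,\qquad \langle Z_{12}|F_{ab}\rangle=2h-\gamma,$$

and therefore

$$y=2m+\gamma-\delta,\qquad \langle Z_{123}|F_{ab}\rangle=3h-2\gamma-\phi.\tag{5}$$

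For any subspace $Z$, the $N-2$ spaces $F_n\cap(Z+F_{bc})$ with $n\notin\{b,c\}$ are independent modulo $F_{bc}$. Hence $(N-2)u\le h$ and $(N-2)w\le3h-2\gamma-\phi$. Eliminating $\gamma$ by (5) gives

$$2y+(N-2)w+\varepsilon\le4m+3h.\tag{6}$$

We also have

$$0\le x\le m\le u\le \frac{h}{N-2},\qquad w\le1,\qquad x+m+h\le M.\tag{7}$$

### B. The overlap lemma

For the demand $(d_1,d_2,d_3)=(a,b,c)$, define

$$P_2=F_a\cap(Z_{12}+F_b),\qquad P_3=F_a\cap(Z_{13}+F_c),$$

$$T=(Z_1+F_a)\cap(Z_2+F_b)\cap(Z_3+F_c),\qquad \tau=\langle T\rangle .$$

**Lemma 3.** *Every linear placement with $N\ge3$ satisfies*

$$\langle P_2\cap P_3\rangle\ \ge\ 2m-u+\max\{0,\ 2\tau-3\varepsilon\}.$$

*Proof.* Let

$$G=(Z_2+F_b)\cap(Z_1+F_{ab})\cap(Z_1+F_{bc}),\qquad g=\langle G\,|\,Z_1+F_b\rangle,\qquad \psi=\langle T\,|\,Z_1+F_{bc}\rangle .$$

We have $F_b\subseteq G\subseteq Z_2+F_b$ and $T\subseteq(Z_{12}+F_{bc})\cap(Z_{13}+F_{bc})$. Thus

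$$\langle G|F_b\rangle\le g+\delta,\qquad \psi\le\phi.\tag{8}$$

*Step 1: a lower bound on the overlap.* Let $V=F_a\cap(Z_1+F_{bc})$ and $L=G+Z_1$. Since $Z_1+F_b\subseteq L\subseteq Z_1+F_{ab}$, we have $L=Z_1+F_b+(L\cap F_a)$, and so $\langle L\cap F_a\rangle=m+g$. Moreover $L\cap F_a\subseteq P_2\cap V$.

Hence $\langle P_2\cap V\rangle\ge m+g$, and the same holds for $P_3\cap V$ by symmetry. Since $\langle V\rangle=u$,

$$\langle P_2\cap P_3\cap V\rangle\ge2m+2g-u .$$

Every element of $T$ can be written as $z+f$ with $z\in Z_1$ and $f\in F_a$, and then $f\in P_2\cap P_3$. Therefore

$$\psi\le\langle P_2\cap P_3\,|\,Z_1+F_{bc}\rangle=\langle P_2\cap P_3\rangle-\langle P_2\cap P_3\cap V\rangle .$$

Combining the last two displays,

$$\langle P_2\cap P_3\rangle\ge2m-u+2g+\psi.\tag{9}$$

It remains to bound $\tau$ in terms of $g$.

*Step 2: reduction to the part common to all users.* For two files $n,n'$, let $C_{nn'}=\bigcap_{k\in[3]}(Z_k+F_{nn'})$. For $\{n,n',n''\}=\{a,b,c\}$, let

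$$D_k^n=(Z_k+F_n)\cap C_{nn'}\cap C_{nn''}\ \supseteq F_n .$$

Put $s=\langle D_2^b|F_b\rangle$ and

$$\bar T=D_1^a\cap D_2^b\cap D_3^c=T\cap C_{bc}\cap D_2^b\cap C_{ac}.$$

We pass from $T$ to $\bar T$ one intersection at a time, and bound the loss in averaged dimension.

- We have $T\cap C_{bc}=T\cap(Z_1+F_{bc})$, so the first intersection loses $\psi$.
- Both $T\cap C_{bc}$ and $D_2^b$ lie in $G$. By (8), the second intersection loses at most $\langle G|D_2^b\rangle\le g+\delta-s$.
- The third loses at most $\langle T|C_{ac}\rangle$, which equals $\psi$ by symmetry.

Thus

$$\tau\le\langle\bar T\rangle+g+\delta-s+2\psi.\tag{10}$$

*Step 3: $\langle\bar T\rangle\le s+\delta/2$.* Let $\pi=\langle D_2^b\cap F_c\rangle$. Let $E_k^b$ and $E_k^c$ be the images of $D_k^b$ and $D_k^c$ modulo $F_{bc}$. Each has averaged dimension $s-\pi$. Put

$$\lambda=\langle E_2^b\cap E_3^c\rangle,\qquad \theta=\langle F_b\cap D_1^a\cap D_3^c\rangle .$$

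Then

$$\langle\bar T\rangle=\langle\bar T|F_{bc}\rangle+\langle\bar T\cap F_{bc}|F_b\rangle+\langle\bar T\cap F_b\rangle\le\lambda+\pi+\theta.\tag{11}$$

To bound $\theta$, consider $F_b\cap D_1^a\cap D_3^c$ and $F_b\cap D_1^a\cap D_2^c$. Both have averaged dimension $\theta$, and both lie in $F_b\cap D_1^a$, which has averaged dimension $\pi$. Their intersection lies in $J\cap F_b$, where $J=(Z_2+F_c)\cap(Z_3+F_c)$. Since $J\supseteq(J\cap F_a)\oplus(J\cap F_b)\oplus F_c$, symmetry gives $\langle J\cap F_b\rangle\le\delta/2$. Hence

$$2\theta\le\pi+\delta/2.\tag{12}$$

To bound $\lambda$, consider the subspaces $E_1^b\cap E_3^c$ and $E_2^b\cap E_3^c$ of $E_3^c$. Both have averaged dimension $\lambda$, so

$$2\lambda\le(s-\pi)+\langle E_1^b\cap E_2^b\rangle=3(s-\pi)-\langle E_1^b+E_2^b\rangle .$$

The space $(D_1^b+D_2^b)/F_b$ has averaged dimension at least $2s-\delta$. Because $F_{ab}\cap F_{bc}=F_b$, it embeds in the product of its images modulo $F_{bc}$ and modulo $F_{ab}$. By symmetry, both images have averaged dimension $\langle E_1^b+E_2^b\rangle$. Thus $\langle E_1^b+E_2^b\rangle\ge s-\delta/2$, and

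$$2\lambda\le2s-3\pi+\delta/2.\tag{13}$$

Substituting (12) and (13) into (11) completes Step 3.

Now (10) gives $\tau\le g+2\psi+\tfrac32\delta$. With $\psi\le\phi$, this yields $2g+\psi\ge2\tau-3\varepsilon$. Since also $2g+\psi\ge0$, the lemma follows from (9). ∎

**Remark 1.** The factor 2 on $\tau$ cannot be increased. Take $N=3$, $B=1$ and a primitive cube root of unity $\omega\in\mathbb F_q$, and let user $k$ cache the symbol $F_1+\omega^kF_2+\omega^{2k}F_3$. If users $i,j,l$ request files $1,2,3$, then $T$ is spanned by $F_1+\omega^lF_2+\omega^{2j}F_3$. Here $m=\varepsilon=0$ and $u=\tau=\langle P_2\cap P_3\rangle=1$, so Lemma 3 holds with equality.

### C. Three bounds on the load

**Lemma 4.** *Let $S=3-R$. Every scheme with linear placement and $N\ge3$ satisfies*

$$S\le x+y+w,\tag{A}$$

$$2S\le3x+2y+2w-2m+u+\tfrac32\varepsilon,\tag{B}$$

$$4S\le6x+2y+5w-2m+u+3\varepsilon.\tag{C}$$

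*Proof.* Apply Lemma 2 with $(W_1,W_2,W_3)=(F_a,F_b,F_c)$ and average. For any subspace $Y$, the modular law gives

$$(U_1\cap Y)+Z_1=Z_1+\big(F_a\cap(Z_1+Y)\big),$$

and similarly for users 2 and 3. The two terms of $\Sigma_1$ therefore average to $y-x$ and $w-x$. The first term of $\Sigma_2$ averages to at most $\tau$, and the other three to $\langle P_2+P_3\rangle-x$, $w-x$ and $w-x$. Each $\operatorname{rk}(W_k|Z_k)$ averages to $1-x$. This proves (A), and also

$$2S\le3x+2w+\tau+\langle P_2+P_3\rangle.\tag{14}$$

We have $\langle P_2+P_3\rangle=2y-\langle P_2\cap P_3\rangle$. Lemma 3 implies $\langle P_2\cap P_3\rangle\ge2m-u+\tau-\tfrac32\varepsilon$, and substituting this into (14) gives (B).

For (C), add two copies of (14). In one copy use $\langle P_2\cap P_3\rangle\ge2m-u+2\tau-3\varepsilon$. In the other use $\langle P_2+P_3\rangle\le w$, which holds because $P_2+P_3\subseteq F_a\cap(Z_{123}+F_{bc})$. ∎

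### D. Cases $N=2$, $N\ge6$, and $M\ge N/3$

Lemma 1 matches the claimed envelope for all $M$ when $N=2$ or $N\ge6$. For every $N$, it also matches the envelope when $M\ge N/3$. It remains to treat $N\in\{3,4,5\}$ with $M\le N/3$. In each chain below, the later inequalities use (6) and (7).

### E. Case $N=3$

The combinations $4\text{(A)}+\text{(B)}$ and $4\text{(A)}+\text{(C)}$ give

$$\begin{aligned}
6S&\le7x+3(2y+w+\varepsilon)+3w-2m+u\le7x+10m+10h+3\le10M+3,\\
8S&\le10x+3(2y+w+\varepsilon)+6w-2m+u\le10x+10m+10h+6\le10M+6 .
\end{aligned}$$

That is, $10M+6R\ge15$ and $5M+4R\ge9$. These lines join $(1/2,5/3)$, $(3/5,3/2)$ and $(1,1)$. Lemma 1 covers $M\le1/2$.

### F. Case $N=4$

The combination $3\text{(A)}+\text{(B)}$ gives

$$5S\le6x+\tfrac52(2y+2w+\varepsilon)-2m+u-\varepsilon\le6x+8m+8h-\varepsilon\le8M.\tag{15}$$

The combination $9\text{(A)}+\text{(B)}+2\text{(C)}$ gives

$$19S\le24x+\tfrac{15}2(2y+2w+\varepsilon)+6w-6m+3u\le24(x+m+h)+6\le24M+6 .$$

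These are the bounds in (3). Their lines join $(0,3)$, $(15/16,3/2)$ and $(4/3,1)$.

### G. Case $N=5$

The combination $4\text{(A)}+\text{(C)}$ gives

$$8S\le10x+3(2y+3w+\varepsilon)-2m+u\le10x+10m+9h+u .$$

By (7), $\tfrac25(x+m)+u\le\tfrac95u\le\tfrac35h$. Hence $8S\le\tfrac{48}5(x+m+h)\le\tfrac{48}5M$. This is (4), whose line joins $(0,3)$ and $(5/3,1)$. Theorem 2 is proved. ∎

**Remark 2.** No linear row-wise scheme attains the new four-file point. At $(15/16,3/2)$, every step of (15) is tight. This forces $x=\varepsilon=0$, $h=2u$ and $m+h=M$. Equality in (A) and (B) then forces $u=2m$, so $h=3/4$. Since $\langle Z_{123}|F_{ab}\rangle\le2$, (5) gives $\gamma\ge1/8$. Row-wise placements have $\gamma=0$.

## Appendix B. Proof of Theorem 1

Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Fix row vectors $\mathbf g_1,\dots,\mathbf g_K\in\mathbb F_q^3$, any three of which are independent; Vandermonde vectors suffice.

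Let $\mathcal P$ be the space of vectors of $N$ polynomials in $\xi$, each of degree at most one, whose entries sum to zero. It has dimension $2N-2$. Evaluating an element of $\mathcal P$ at a point gives a zero-sum vector, which occupies $N-1$ symbols.

*Placement Phase.* Split $F_n$ into one symbol $\sigma_n$ and a $3\times(2N-3)$ matrix $\mathbf A_n$, so that $B=6N-8$.

For each $n$, fix a linear bijection $\Phi_n:\mathbb F_q\times\mathbb F_q^{2N-3}\to\mathcal P$ such that the $n$-th entry of $\Phi_n(\sigma,\mathbf r)$ has slope $\sigma$. Such a bijection exists because that slope is a nonzero linear form on $\mathcal P$. Put

$$\mathbf p^k_n:=\Phi_n(\sigma_n,\ \mathbf g_k\mathbf A_n).$$

The vectors $\mathbf p^k_n$ of any three users determine $F_n$. User $k$ caches a basis of the linear forms in

$$\mathbf z^k_{a,b}:=\mathbf p^k_a(\alpha_b)-\mathbf p^k_b(\alpha_a),\qquad a\ne b.\tag{16}$$

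To count them, view (16) as a linear map on $\mathcal P^N$, a space of dimension $2N(N-1)$. The map vanishes whenever

$$\mathbf p_n(\xi)=\mathbf f_0+(\alpha_n+\xi)\mathbf f_1+\alpha_n\xi\,\mathbf f_2\qquad\text{for all }n,$$

where $\mathbf f_0,\mathbf f_1,\mathbf f_2$ are zero-sum vectors. These three vectors are determined by $\mathbf p_1$ and $\mathbf p_2$, so the kernel has dimension at least $3(N-1)$. The cache therefore holds at most $(2N-3)(N-1)$ symbols, as required by (2).

We use two properties of this placement. Let $e^k_{a,n}$ be the $n$-th entry of $\mathbf p^k_a(\alpha_n)$. For $a\ne b$, define the block of $2N-3$ symbols

$$\mathbf v^k_{a,b}:=\big(\mathbf p^k_a(\alpha_b);\ \ e^k_{a,n},\ n\notin\{a,b\}\big).$$

**(P1)** *The pair $(\sigma_a,\mathbf v^k_{a,b})$ determines $\mathbf p^k_a$.* Entry $a$ is determined by its slope and its value at $\alpha_b$. Each entry $n\notin\{a,b\}$ is determined by its values at $\alpha_b$ and $\alpha_n$. Entry $b$ follows from the zero-sum condition.

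**(P2)** *For distinct $a,b,n$, user $k$ knows*

$$e^k_{a,n}-e^k_{b,n}-(\alpha_a-\alpha_b)\sigma_n .\tag{17}$$

Indeed, this is the $n$-th entry of $\mathbf z^k_{a,n}-\mathbf z^k_{b,n}$.

*Delivery Phase.* Rename the active users $1,2,3$.

1. If only one file is requested, the server sends it.

2. If two files are requested, say $(d_1,d_2,d_3)=(a,b,b)$, the server sends $\sigma_1,\dots,\sigma_N$ and
$$\mathbf v^1_{b,a},\qquad \mathbf v^2_{a,b},\qquad \mathbf v^3_{a,b},\qquad \mathbf v^2_{b,a}+\mathbf v^3_{b,a}.$$
These four blocks follow the two-step delivery of [5], [10]. The total is $N+4(2N-3)=3B/2$ symbols.

3. If three files are requested, then for each pair of users $i<j$, with $a=d_i$ and $b=d_j$, the server sends
$$\mathbf p^j_a(\alpha_b),\qquad \mathbf p^i_b(\alpha_a),\qquad e^i_{b,n}-e^j_{a,n}+(\alpha_a-\alpha_b)\sigma_n\quad(n\notin\{a,b\}).\tag{18}$$
Each pair takes $2(N-1)+(N-2)=B/2$ symbols, so the total is $3B/2$.

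*Correctness.* The first case is immediate.

In the second case, (16), (17) and the common symbols give each active user $k$ the block $\mathbf v^k_{a,b}-\mathbf v^k_{b,a}$. User 1 thus recovers $\mathbf v^1_{a,b}$, and has received $\mathbf v^2_{a,b}$ and $\mathbf v^3_{a,b}$. User 2 recovers $\mathbf v^2_{b,a}$, then $\mathbf v^3_{b,a}$ from the sum, and has received $\mathbf v^1_{b,a}$. User 3 is symmetric to user 2. By (P1), each user obtains its file.

In the third case, exchanging $(i,a)$ and $(j,b)$ changes (18) only in order and sign. It is therefore enough to consider user 1, with demands $(a,b,c)$.

- From $\mathbf p^1_b(\alpha_a)$, $\mathbf p^1_c(\alpha_a)$ and (16), user 1 obtains $\mathbf p^1_a(\alpha_b)$ and $\mathbf p^1_a(\alpha_c)$. These two values determine $\mathbf p^1_a$, and hence $\sigma_a$ and every $e^1_{a,n}$.
- Adding (17) to the last symbols of (18) for the pair $(1,2)$ gives $e^1_{a,n}-e^2_{a,n}$, and hence $e^2_{a,n}$, for all $n\notin\{a,b\}$. Together with the received $\mathbf p^2_a(\alpha_b)$, this is $\mathbf v^2_{a,b}$. By (P1), user 1 obtains $\mathbf p^2_a$.
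- The pair $(1,3)$ yields $\mathbf p^3_a$ in the same way.

User 1 now has $\mathbf p^1_a$, $\mathbf p^2_a$ and $\mathbf p^3_a$, and therefore $F_a$. The load is at most $3/2$ for every active set and every demand. ∎
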